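\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{times}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\Dmin}{D_{\min}}
\newcommand{\Dmax}{D_{\max}}

\begin{document}
\title{A Short Proof of the Regret Bound for\\ Bandits with Known Trend}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the regret bound of Bouneffouf and F\'eraud for A-UCB, an index policy for bandits whose rewards are scaled by a known function of the number of plays. The proof writes one inequality at the last play of an arm and takes its expectation. It needs no threshold on the number of plays and no concentration inequality for the suboptimal arms. It also removes the additive term from the original bound, and gives a second bound with the best possible leading constant, $2$ instead of $8$. We read the original statement as its own proof requires: the sum runs over the overplayed arms, and their gaps are positive. Two examples show that the statement fails without these corrections.
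\end{abstract}

\section{Introduction}

In the Multi-Armed Bandit (MAB) problem, a player repeatedly selects one of $K$ arms and collects a random reward whose mean is unknown. Bouneffouf and F\'eraud \cite{BF} introduced a variant in which the $s$-th reward of each arm is multiplied by a known trend $D(s)$. It describes, for instance, a listener who tires of a song, or a user who gets accustomed to an interface. Their algorithm, A-UCB, multiplies the UCB1 index \cite{ACF} by the trend, and their main theorem bounds its regret logarithmically in the horizon.

The usual proof of such a bound fixes a threshold on the number of plays of an arm. It then distinguishes three reasons for which the arm can be selected, and estimates the deviations of two arms in every round. How much of this is needed?

We show that it is enough to look at the last play of the arm. Its index was large in that round, so the sum of its draws must be large compared with its number of plays. The expectation of this sum is known exactly, and comparing the two gives the bound.

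Section \ref{sec:related} discusses earlier proofs. Section \ref{sec:statement} gives the model, the algorithm and the theorem, which is proved in Section \ref{sec:proof}. Section \ref{sec:examples} contains the two examples, and Section \ref{sec:conclusion} concludes.

\section{RELATED WORK}
\label{sec:related}

The analysis in \cite{BF} adapts the threshold argument of Auer, Cesa-Bianchi and Fischer \cite{ACF}. The simplest version of that argument known to us is the one of Bubeck and Cesa-Bianchi \cite[Sec.~2.2]{BC}. There, a suboptimal arm is played only if the best arm is underestimated, or the suboptimal arm is overestimated, or its count is below the threshold. We keep the standard estimate for the first event. The other two events disappear, together with the round-by-round count of plays. In their place we use only the identity that already gives the expected gain of a policy, and the inequality $2\sqrt{xy}\le x+y$.

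For stationary rewards, the leading constant $2$ is known from refinements of the threshold argument; see Garivier and Capp\'e \cite{GC} and \cite[Sec.~2.4.1]{BC}. Ren and Zhang \cite{RZ} obtain a sharp constant with a bounded remainder for Gaussian rewards and a known horizon, through boundary crossing estimates.

Our ingredients are not new individually. Combining Wald's identity \cite{Wald} with a linear majorant of a square root is a classical device of sequential analysis, which \cite{RZ} applies to a Brownian passage time. Indices are compared at the last play of an arm in, for example, Fan et al.\ \cite[App.~A.2]{Fan}. The reduction of the regret to the excess plays is the plan of \cite{BF}, and we carry it out by matching excess plays with missing plays, as Seznec et al.\ \cite{Seznec} do for rotting bandits.

What we have not seen elsewhere is the use of Wald's identity on the total number of plays as a replacement for every deviation estimate on the suboptimal arm.

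\section{PROBLEM STATEMENT}
\label{sec:statement}

Each arm $i\in\{1,\dots,K\}$ has a sequence $r_i(1),r_i(2),\dots$ of i.i.d.\ draws in $[0,1]$ with mean $\mu_i$, and the $K$ sequences are independent. The $s$-th play of arm $i$ reveals $r_i(s)$ and pays $r_i(s)D(s)$. The horizon is $T$. The trend $D$ is any known function with
\[
0<\Dmin\le D(s)\le \Dmax \qquad (1\le s\le T).
\]
We write $n_i(t)$ for the number of plays of arm $i$ in rounds $1,\dots,t$. We fix an arm $b$ with $\mu_b=\mu^*:=\max_i\mu_i$.

\textbf{Definition 1.} The reference policy, called optimal in \cite{BF}, knows the means. Its counts are denoted by $n_i^*(t)$. In round $t$ it plays an arm maximizing $\mu_iD(n_i^*(t-1)+1)$, with a fixed rule for ties.

\textbf{Definition 2.} With $F(n)=\sum_{s=1}^nD(s)$, the expected regret is
\[
E[R(T)]=E\sum_{i=1}^K\mu_i\bigl[F(n_i^*(T))-F(n_i(T))\bigr].
\]

\textbf{Definition 3.} Arm $i$ is \emph{overplayed} if $n_i(T)>n_i^*(T)$. Its \emph{gap} is
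\[
\Delta_i=\frac{\Dmin}{\Dmax}\,\mu^*-\mu_i .
\]

\subsection{The A-UCB Algorithm and Its Regret}

For $t>K$ and $n=n_i(t-1)$, put
\[
U_i(t)=\frac1n\sum_{s=1}^n r_i(s)+\sqrt{\frac{2\ln t}{n}},
\qquad I_i(t)=U_i(t)\,D(n+1).
\]

\begin{algorithm}[H]
\caption{A-UCB \cite{BF}}
\textbf{For} $t=1,\dots,T$ \textbf{do}

\quad if $t\le K$, play arm $t$;

\quad otherwise, play an arm maximizing $I_i(t)$.
\end{algorithm}

The notation of \cite{BF} also allows the factor $D(n)$ in place of $D(n+1)$, here and in Definition 1. Everything below holds for that convention too, with $D(0)=D(1)$.

\begin{thm}\label{thm:main}
Let $T\ge2$, and suppose that $\Delta_i>0$ for every arm that A-UCB overplays with positive probability. Then the set $O$ of overplayed arms is almost surely constant, and
\begin{align}
E[R(T)]&\le\mu^*\Dmax\sum_{i\in O}\Bigl(\frac{2\ln T}{\Delta_i^2}+\frac3{\Delta_i}\Bigr)\label{eq:sharp}\\
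&\le\mu^*\Dmax\sum_{i\in O}\frac{8\ln T}{\Delta_i^2}.\label{eq:eight}
\end{align}
\end{thm}

For comparison, the bound printed in \cite[Thm.~1]{BF} is
\begin{equation}\label{eq:printed}
\mu^*\Dmax\sum_{i:\,n_i^*(T)>n_i(T)}\frac{8\ln T}{(\Delta_i')^2}+K\frac{\pi^2}{3},
\end{equation}
where $\Delta_i'=(\Dmin/\Dmax)\mu_j-\mu_i$, and $j$ is the optimal arm of a round in which $i$ is played. Two corrections are needed, and both come from the proof in \cite{BF}.
\begin{itemize}
\item The gaps in the sum must be positive. That proof assumes so when it squares the inequality $2\sqrt{2\ln t/n}\ge\Delta_i'$. Otherwise the bound is false (Example 1).
\item The sum must run over the overplayed arms, as it does in \cite[Lemma~1]{BF}. With the index set of \eqref{eq:printed}, the bound is undefined or false even for a constant trend (Example 2).
\end{itemize}
Since $\Delta_i\ge\Delta_i'$ for every choice of $j$, inequality \eqref{eq:eight} implies the corrected bound, and does so without the term $K\pi^2/3$. The case $T=1$ is trivial: the regret is at most $\mu^*\Dmax$, which that term covers once $D$ is normalized by $\Dmax\le1$.

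\subsection{Proof of Theorem 1}
\label{sec:proof}

Lemma \ref{lem:regret} bounds the regret by the number of excess plays, and Lemma \ref{lem:plays} bounds the number of plays of an arm. We use two standard facts.

\begin{fact}[Hoeffding \cite{Hoeffding}]\label{fact:H}
The average of $n$ independent $[0,1]$-valued variables with mean $\mu$ is at most $\mu-\epsilon$ with probability at most $e^{-2n\epsilon^2}$, for every $\epsilon>0$.
\end{fact}

\begin{fact}[Wald's identity]\label{fact:W}
$E\sum_{s=1}^{n_i(T)}r_i(s)=\mu_iE[n_i(T)]$.
\end{fact}

Indeed, the decision to play arm $i$ for the $s$-th time is made before $r_i(s)$ is seen. So $E[r_i(s)1\{n_i(T)\ge s\}]=\mu_i\Pr(n_i(T)\ge s)$, and we sum over $s\le T$. The same sum with weights $D(s)$ gives the expected gains in Definition 2.

\begin{lem}\label{lem:regret}
With $x^+=\max(x,0)$, every policy satisfies
\[
E[R(T)]\le\mu^*\Dmax\sum_{i=1}^KE\bigl[(n_i(T)-n_i^*(T))^+\bigr].
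\]
\end{lem}

\begin{proof}
The $i$-th term in Definition 2 is at most $\mu^*\Dmax(n_i^*(T)-n_i(T))^+$. Both policies make $T$ plays, so $\sum_i(n_i^*(T)-n_i(T))^+=\sum_i(n_i(T)-n_i^*(T))^+$.
\end{proof}

\begin{lem}\label{lem:plays}
If $\Delta_i>0$, then A-UCB satisfies
\[
E[n_i(T)]\le\frac{2\ln T}{\Delta_i^2}+\frac3{\Delta_i}.
\]
\end{lem}

\begin{proof}
Here $i\ne b$, so $K\ge2$. Let $L$ be the last round $t\in(K,T]$ with $U_b(t)<\mu^*$, or $0$ if there is none. Fact \ref{fact:H} and a union bound over the values of $n_b(t-1)$ give $\Pr(L=t)\le t\cdot t^{-4}$. Hence $E[L]\le\sum_{t\ge3}t^{-2}\le\frac12$.

Put $N=n_i(T)$ and $S=\sum_{s=1}^Nr_i(s)$. We claim that, on every run,
\begin{equation}\label{eq:key}
(\mu_i+\Delta_i)(N-1-L)\le S+\sqrt{2N\ln T}.
\end{equation}
This is clear if $N\le L+1$. Otherwise, let $\tau$ be the round of the last play of arm $i$. Then $\tau>K$ because $N\ge2$, and $\tau\ge N>L$. Therefore
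\[
\Dmax U_i(\tau)\ge I_i(\tau)\ge I_b(\tau)\ge\Dmin\,\mu^*,
\]
that is, $\mu_i+\Delta_i\le U_i(\tau)$. Multiplying by $n_i(\tau-1)=N-1$ gives \eqref{eq:key}, since $(N-1)U_i(\tau)\le S+\sqrt{2N\ln T}$.

Now use $\sqrt{2N\ln T}\le\Delta_iN/2+(\ln T)/\Delta_i$ in \eqref{eq:key} and take expectations. By Fact \ref{fact:W}, $E[S]$ cancels $\mu_iE[N]$. As $\mu_i+\Delta_i\le1$, we are left with
\[
\frac{\Delta_i}{2}E[N]\le\frac{\ln T}{\Delta_i}+\frac32.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\Delta_i>0$, then $\mu_i\Dmax<\mu^*\Dmin$, so the reference policy never plays arm $i$. Such an arm is overplayed exactly when A-UCB plays it at all, that is, when $i\le T$. By the hypothesis, $O=\{i\le\min(K,T):\Delta_i>0\}$ almost surely. Lemmas \ref{lem:regret} and \ref{lem:plays} now give \eqref{eq:sharp}. Inequality \eqref{eq:eight} follows from $3\Delta_i\le3\le6\ln T$.
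\end{proof}

Neither lemma uses the hypothesis of the theorem. For an arbitrary instance, they give \eqref{eq:sharp} and \eqref{eq:eight} with the sum over all arms of positive gap, plus the term $\mu^*\Dmax\sum_{i:\Delta_i\le0}E[(n_i(T)-n_i^*(T))^+]$.

\section{EXAMPLES}
\label{sec:examples}

The two examples are not part of the proof. They justify the corrections to \eqref{eq:printed} and show that the leading constant in \eqref{eq:sharp} is sharp. In both, the draws are deterministic, $r_i(s)=\mu_i$, and ties go to the arm with the smallest number.

\textbf{Example 1 (the gaps must be positive).} Take $K=2$ and $T=2m$ with $m\ge2$. Let $\mu_1=1$ and $\mu_2=1-T^{-2}$. Let $D(s)=1/2$ for $s\le m+1$, and $D(s)=1$ afterwards. The reference policy always plays arm 1 and gains $(3m-1)/2$.

A-UCB alternates between the arms. Indeed, while both counts are at most $m$, both indices carry the factor $1/2$. With equal counts, arm 1 has the larger index. With counts $n+1$ and $n$, where $1\le n<m$, arm 2 has the larger index, because
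\[
\sqrt{2\ln t}\,\Bigl(\frac1{\sqrt n}-\frac1{\sqrt{n+1}}\Bigr)\ge\frac1{2m^{3/2}}>\frac1{T^2}.
\]
So A-UCB gains at most $m$, and its regret is at least $(T-2)/4$.

On the other hand, $\mu_j/2-\mu_i\le-1/4$ for all $i$ and $j$. Whatever set of arms is summed over, \eqref{eq:printed} is thus at most $256\ln T+2\pi^2/3$. For $T=10^5$ this is below $3000$, while the regret exceeds $24000$.

\textbf{Example 2 (the index set and the constant).} Take $D\equiv1$, $\mu_1=1$ and $\mu_2=\dots=\mu_K=0$, with $K\ge2$ fixed and $T\to\infty$. Lemma \ref{lem:plays} gives $n_i(T)\le2\ln T+3$ for $i\ge2$, so $n_1(T)\sim T$. The last play of arm 1 therefore occurs in a round $\tau\sim T$, and for $i\ge2$,
\[
\sqrt{\frac{2\ln\tau}{n_i(T)}}\le U_i(\tau)\le U_1(\tau)=1+o(1).
\]
Hence $n_i(T)\sim2\ln T$, and the regret is asymptotic to $2(K-1)\ln T$. This matches \eqref{eq:sharp}.

The index set printed in \eqref{eq:printed} contains only arm 1, whose gap is $0$, so the expression is undefined. If one uses instead the gap of an arm played in its place, the expression becomes $8\ln T+K\pi^2/3$. This is less than the regret for $K\ge6$ and large $T$.

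\section{CONCLUSION}
\label{sec:conclusion}

The regret bound for A-UCB follows by taking the expectation of the single inequality \eqref{eq:key}. The only tail estimate concerns the lower tail of the best arm, and the trend enters only through $\Dmin$ and $\Dmax$. For $D\equiv1$, Lemma \ref{lem:plays} also bounds the regret of UCB1 by $\sum_{i:\Delta_i>0}(2\ln T/\Delta_i+3)$. Example 1 shows that a guarantee covering overplayed arms with negative gaps must involve more information about the instance than these gaps.

\end{document}
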